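\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\begin{document}

\title{\bfseries Skewed Zero-Mean Noise Can Steer Hegselmann-Krause Opinions on an Interval to Consensus in Bounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how strong zero-mean noise must be to bring $n$ Hegselmann-Krause (HK) agents on $[0,1]$ to agreement in a time that does not grow with $n$. Half of the confidence threshold $\epsilon$ is known to be the noise strength above which quasi-consensus is lost. For $\epsilon<1/3$ we prove that fast agreement can be enforced exactly when the allowed strength is \emph{above} this value. For every strength $\delta>\epsilon/2$ we construct a schedule of skewed zero-mean noises which uses no information about the opinions or about $n$. From every initial state it produces exact consensus in $O(1/\epsilon)$ steps, except with probability exponentially small in $n$; the constant in the time bound depends on $\delta/\epsilon$. The consensus can also be placed arbitrarily close to any target at distance at least $0.6\epsilon$ from the endpoints. For $\delta\leq\epsilon/2$, conditionally independent zero-mean noises need $\Omega(n)$ steps from a polarized state, even with full state feedback.
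\end{abstract}

\section{Introduction}

A basic question about multi-agent systems is whether, and how quickly, local interaction produces global agreement. In the Hegselmann-Krause (HK) model \cite{HK2002}, each agent averages the opinions lying within a confidence threshold $\epsilon$ of its own. The population often freezes in separate clusters \cite{Blondel2009}, so agreement requires an outside influence.

Simulations suggested that random noise can supply this influence \cite{Mas2010,Pineda2013}. Su, Chen and Hong \cite{Su2017} proved it for opinions in $[0,1]$. Non-degenerate i.i.d. zero-mean noise bounded by $\epsilon/2$ almost surely brings all opinions within $\epsilon$ of each other, and keeps them there. This is called quasi-consensus. If $\epsilon\leq1/3$ and the noise can exceed $\epsilon/2$ in both directions, quasi-consensus almost surely fails. The analysis has since been extended to the real line \cite{Su2019} and to higher dimensions, where the time to quasi-consensus is integrable in bounded spaces \cite{Su2025}.

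The application proposed in \cite{Su2017} is to inject noise on purpose, as an intervention that needs no knowledge of the opinions. It was developed in \cite{Su2018} for one noisy agent and a given divided state, with a noise strength that shrinks as the number $n$ of agents grows, and in \cite{SuControl} for arbitrary states and sets of noisy agents. For a large society, however, finiteness of the waiting time says little. The arguments in \cite{Su2017,SuControl,Su2025} wait until all noisy agents receive favorable noise simultaneously, and their estimates deteriorate at least exponentially with $n$. There is also a real obstacle. Independent noises cancel inside a cluster, so a large cluster wanders very slowly, as is known for related models \cite{Pineda2011,Garnier2017}.

The main contribution of this paper is to show that this obstacle can be removed, and to find the exact strength at which this becomes possible. For $\epsilon<1/3$ the critical strength is again $\epsilon/2$, but the favorable side is the opposite one. At or below $\epsilon/2$, no conditionally independent zero-mean noise can unite a polarized population in $o(n)$ steps. Above $\epsilon/2$, a suitable schedule of zero-mean noises, fixed in advance, unites every large population in $O(1/\epsilon)$ steps with high probability. It then carries the consensus to a prescribed opinion away from the endpoints. Only an arbitrarily small random fraction of the agents is perturbed in each step. We also construct a single i.i.d. zero-mean noise under which the local averages of all agents gather near one extreme in bounded time. It can be chosen among the noises that are shown in \cite{Su2017} to destroy quasi-consensus.

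The mechanism is a ratchet, that is, directed motion produced by unbiased fluctuations \cite{Reimann2002}. Normalized averaging need not conserve the mean opinion \cite{Motsch2014}. Once two members of a cluster can be thrown out of each other's sight, skewed noise therefore gives the cluster a velocity that does not vanish as $n\to\infty$. We use it to sweep the population against an endpoint, much as walls are used in sensorless manipulation \cite{Erdmann1988}. Drifting clusters have been studied in the presence of media agents \cite{Zheng2026}, and noise-induced extremism has been seen in simulations of a different model \cite{Turner2018}. We know of no earlier result of the present kind for HK dynamics. The main difficulty is to handle arbitrary configurations, in which a heavy cluster can capture exactly those agents that propel a light one. We overcome it with a moving barrier made of three linear inequalities for the empirical distribution.

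Section \ref{Mod_sec} describes the model, and Section \ref{Cri_sec} states the threshold theorem. Its sufficient and necessary parts are proved in Sections \ref{Suff_sec} and \ref{Nece_sec}. Section \ref{Exa_sec} illustrates the ratchet by an exact calculation, and Section \ref{Conclusions} concludes. The barrier lemma is proved in the Appendix.

\section{HK Models}\label{Mod_sec}

Let $\mathcal{V}=\{1,\ldots,n\}$ and $\epsilon\in(0,1]$. Agent $i$ has opinion $x_i(t)\in[0,1]$. Its neighbor set and its \emph{local average} are
\begin{equation}\label{avg}
\mathcal{N}(i,x(t))=\{j\in\mathcal{V}: |x_j(t)-x_i(t)|\leq\epsilon\},\qquad
y_i(t)=\frac{1}{|\mathcal{N}(i,x(t))|}\sum_{j\in\mathcal{N}(i,x(t))}x_j(t).
\end{equation}
The noisy HK model of \cite{Su2017} is
\begin{equation}\label{HKnoise}
x_i(t+1)=\Pi\big(y_i(t)+\xi_i(t+1)\big),\qquad i\in\mathcal{V},\ t\geq0,
\end{equation}
where $\Pi$ is the projection onto the opinion interval. We write $d_{\mathcal{V}}(t)=\max_{i,j}|x_i(t)-x_j(t)|$.

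\begin{defn}
The noises form a \emph{protocol of strength $\delta$} if, conditionally on the past, $\xi_1(t),\ldots,\xi_n(t)$ are independent, have mean zero and lie in $[-\delta,\delta]$. Their laws may depend on the agent and on the whole history.

A protocol is \emph{blind} if all the $\xi_i(t)$ are independent and the law of $\xi_i(t)$ does not depend on $i$, $n$ or $x(0)$. A blind protocol has \emph{rate $\rho$} if $P\{\xi_i(t)\neq0\}\leq\rho$ for all $t$.
\end{defn}

The zero-mean requirement excludes the trivial intervention of pushing everybody to one side. We will often use the following fact: the mean of a finite list does not decrease when its smallest entries are deleted, or when entries larger than all the others are added. In particular, $x_i(t)\leq x_j(t)$ implies $y_i(t)\leq y_j(t)$.

\section{Critical Noise for Consensus in Bounded Time}\label{Cri_sec}

\begin{defn}
A strength $\delta$ \emph{permits consensus in bounded time} if there are a time $T$ and, for each $n$, a protocol of strength $\delta$ such that
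\[
\lim_{n\to\infty}\ \inf_{x(0)\in[0,1]^n}P\{d_{\mathcal{V}}(T)\leq\epsilon\}=1.
\]
\end{defn}

If $d_{\mathcal{V}}(T)\leq\epsilon$, one further step without noise makes all opinions equal.

\begin{thm}\label{main}
Let $\epsilon\in(0,1/3)$. A strength $\delta$ permits consensus in bounded time if and only if $\delta>\epsilon/2$. More precisely:\\
(i) Let $\delta>\epsilon/2$, $\rho,r\in(0,1)$ and $z\in[0.6\epsilon,1-0.6\epsilon]$. There is a blind protocol of strength $\delta$ and rate $\rho$, equal to zero after a time
\[
T\leq A\big(1/\epsilon+\log(1/r)\big),
\]
such that for all $n$ and all $x(0)\in[0,1]^n$,
\[
P\{x_1(T)=\cdots=x_n(T),\ |x_1(T)-z|\leq r\epsilon\}\geq1-Ce^{-\gamma n}.
\]
Here $A$ depends only on $\delta/\epsilon$ and $\rho$, and $C,\gamma>0$ do not depend on $n$ or $x(0)$.\\
(ii) Let $\delta\leq\epsilon/2$ and $n\geq2$. There is an initial state from which every protocol of strength $\delta$ satisfies
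\[
P\{d_{\mathcal{V}}(s)\leq\epsilon\text{ for some }s\leq t\}\leq\frac{24\,\delta^2\,t}{(1-3\epsilon)^2\,n},\qquad t\geq0.
\]
\end{thm}

\begin{proof}
Part (i) is contained in Theorem \ref{Steer_thm}, and part (ii) follows from Theorem \ref{Nece_thm}.
\end{proof}

\begin{rem}
For fixed $\delta/\epsilon$, the order $1/\epsilon$ is optimal. An opinion changes by at most $\epsilon+\delta$ per step. Hence, from a state containing the opinions $0$ and $1$, every protocol needs at least $(1-\epsilon)/(2\epsilon+2\delta)$ steps.
\end{rem}

\begin{rem}
Part (i) concerns specially designed noise, and makes no claim about uniform or other symmetric noise. The constant $A$ given by our proof is large, and it tends to infinity as $\delta\downarrow\epsilon/2$ or $\rho\downarrow0$.
\end{rem}

In social terms, a source that observes nobody, addresses people at random and is unbiased toward each of them can still decide what a large population ends up believing. It needs to be able to move a few like-minded people, for one step, beyond each other's confidence range.

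\section{A Sufficient Condition for Consensus in Bounded Time}\label{Suff_sec}

The first result concerns i.i.d. noise, and the second uses it for steering. In both, $A$ depends only on $\delta/\epsilon$ and $\rho$. The positive constants $C,\gamma$ may change from line to line, and never depend on $n$, $x(0)$, $t$ or $k$.

\begin{thm}\label{IID_thm}
Let $\epsilon\in(0,1]$, $\delta>\epsilon/2$ and $\rho\in(0,1)$. There is a finitely supported zero-mean law on $[-\delta,\delta]$, with $P\{\xi\neq0\}\leq\rho$, $P\{\xi>\epsilon/2\}>0$ and $P\{\xi<-\epsilon/2\}>0$, such that i.i.d. noises with this law have the following properties for all $n$ and $x(0)$.\\
(i) For all $t\geq A/\epsilon$ and $k\geq0$,
\[
P\big\{|\{i: y_i(t)<1-0.6\epsilon\}|>k\big\}\leq Ce^{-\gamma k}.
\]
(ii) For all $t\geq0$, with probability at least $1-Ce^{-\gamma\min(t,n)}$,
\[
\min_iy_i(t)\geq1-0.6\epsilon\qquad\text{and}\qquad\max_{i,j}|y_i(t)-y_j(t)|\leq\rho\epsilon.
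\]
\end{thm}

\begin{thm}\label{Steer_thm}
Let $\epsilon\in(0,1]$, $\delta>\epsilon/2$ and $\rho\in(0,1)$. Some blind protocol of strength $\delta$ and rate $\rho$ makes all opinions equal at a time $T\leq A/\epsilon$, from every initial state, with probability at least $1-Ce^{-\gamma n}$. Moreover, for all $r\in(0,1)$ and all $z$ with $0.6\epsilon\leq z\leq1-0.6\epsilon$, the conclusion of Theorem \ref{main}(i) holds.
\end{thm}

\begin{rem}
Theorem \ref{IID_thm} is consistent with the failure of quasi-consensus proved in \cite{Su2017}. The latest noises put a few opinions more than $\epsilon$ apart, while all local averages nearly agree.
\end{rem}

In the rest of this section and in the Appendix, opinions and noises are divided by $\epsilon$. The confidence threshold becomes $1$ and the interval becomes $[0,\Lambda]$, with $\Lambda=1/\epsilon$. We take $h>0$ and put
\begin{equation}\label{param}
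f=h^{1/2},\quad \kappa=h/10,\quad m=h^5,\quad \lambda=2m,\quad c=hm^2,\quad \eta=hc.
\end{equation}
We require $1/2+10h\leq\delta/\epsilon$ and $100f\leq\rho$, and that $h$ be smaller than a suitable absolute constant. Constants in $O(\cdot)$ are absolute.

Let $\nu$ be the law with the following atoms $\alpha_k$ and probabilities $p_k$:
\[
\begin{array}{c|ccccccc}
k&1&2&3&4&5&6&7\\ \hline
\alpha_k&-\frac12-9h&-\frac12-4h&-\frac14&-7h&0&\frac14&\frac12-6h\\[2pt]
p_k&p&f&f&10f&\text{the rest}&(3+296h)f&q
\end{array}
\]
where $p=m/|\alpha_1|$ and $q=m/\alpha_7$. The atoms $\alpha_1$ and $\alpha_7$ contribute $-m$ and $m$ to the mean, and the other five contribute $0$ in total. Thus $\nu$ has mean zero.

Since $\alpha_7-\alpha_1>1$, the members of a point cluster that receive $\alpha_1$ do not see those that receive $\alpha_7$. In a large cluster, the local averages of these two groups are displaced by about $-m/(1-q)$ and $m/(1-p)$. As $q-p=(60+O(h))hm$, the cluster acquires the velocity
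\begin{equation}\label{velocity}
v=\frac{qm}{1-p}-\frac{pm}{1-q}=\frac{m(q-p)(1-p-q)}{(1-p)(1-q)}\geq50c.
\end{equation}
The other atoms protect this motion. A heavy cluster ahead may capture the agents that received $\alpha_7$. In the next step, some of the captured agents receive $\alpha_2$, come back into view and pull forward the agents that receive $\alpha_4$. The atom $\alpha_3$ prevents agents ahead from exerting a net backward pull, and $\alpha_6$ balances the mean.

Call a law $\mu$ \emph{admissible} if it is supported in $[\alpha_1,1/2+10h]$ and $|\int\varphi\,d\mu-\int\varphi\,d\nu|\leq\eta/2$ for all measurable $\varphi$ with $|\varphi|\leq1$. An admissible law gives probability at most $16f$ to nonzero values. We fix the admissible law $\mu$ that follows $\nu$ with probability $1-\eta/4$ and otherwise takes the values $\pm(1/2+h)$ with equal probabilities. It meets the requirements on the law in Theorem \ref{IID_thm}.

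To measure progress from an arbitrary state, put $r_1=1-6h$ and $r_2=3/2-5h$. For $y\in[0,\Lambda]^n$ and a level $a$, define
\begin{equation}\label{barrier}
\begin{split}
B_0(a,y)&=|\{j: y_j<a-2\lambda\}|,\\
B_1(a,y)&=\sum_{a-2\lambda\leq y_j\leq a+r_1}\min(y_j-a+\lambda,\lambda),\\
B_2(a,y)&=\sum_{a-2\lambda\leq y_j\leq a+r_2}\min(y_j-a,\lambda),
\end{split}
\end{equation}
and $D(a,y)=\max\{B_0(a,y),-B_1(a,y),-B_2(a,y)\}$. Thus $D(a,y)=0$ says that nobody is far behind $a$, and that those slightly behind are outweighed by agents ahead who are still within reach. Every summand is at least $-2\lambda$, and is nonnegative if $y_j\geq a$. Hence
\begin{equation}\label{Dcount}
D(a,y)\leq|\{j:y_j<a\}|.
\end{equation}
The following lemma is the core of the analysis. Its proof is in the Appendix.

\begin{lem}\label{barlem}
There is $K\geq1$, depending only on $h$, with the following property. Let $y(t)=y\in[0,\Lambda]^n$ be given, and let the $\xi_i(t+1)$ be i.i.d. with an admissible law. If $0\leq a\leq\Lambda-1/2$ and $\zeta\geq0$, then with probability at least $1-20e^{-\eta\zeta}$,
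\[
D(a+c,y(t+1))\leq K\big(D(a,y)+\zeta\big).
\]
\end{lem}

Let $t_0=\lceil(\Lambda-1/2)/c\rceil$.

\begin{lem}\label{sweep}
Under i.i.d. noise with law $\mu$, for all initial states, $t\geq t_0$ and $k\geq0$,
\[
P\big\{|\{i:y_i(t)<\Lambda-1/2-h\}|>k\big\}\leq Ce^{-\gamma k}.
\]
\end{lem}

\begin{proof}
By the Markov property it suffices to take $t=t_0$. We have $D(0,y(0))=0$ by (\ref{Dcount}). Apply Lemma \ref{barlem} with $a=sc$ at the times $s=0,\ldots,t_0-1$. With probability at least $1-20t_0e^{-\eta\zeta}$ we obtain $D(t_0c,y(t_0))\leq(2K)^{t_0}\zeta$. Since $t_0c-2\lambda\geq\Lambda-1/2-h$, the choice $\zeta=k(2K)^{-t_0}$ gives the claim.
\end{proof}

The next lemma shows that a dominant cluster at the top holds together and leaves nobody above it. The \emph{leading group} at time $t$ is the set of agents with $y_i(t)\geq M(t)-100f$, where $M(t)=\max_jy_j(t)$. Call a step \emph{quiet} if all noises have modulus at most $1/2+10h$ and at most $20fn$ of them are nonzero. Under $\mu$ or its reflection, Hoeffding's inequality \cite{Hoeffding1963} shows that a step is quiet with probability at least $1-e^{-32f^2n}$.

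\begin{lem}\label{cohesion}
Suppose that all but at most $fn$ agents satisfy $y_i(t)\geq M(t)-1/2+10h$, and that step $t+1$ is quiet. Then every agent with $x_i(t+1)\geq M(t)-1$ is in the leading group at time $t+1$. This includes all agents with $y_i(t)\geq M(t)-1/2+10h$, and hence the leading group at time $t$.
\end{lem}

\begin{proof}
Write $M=M(t)$. At least $(1-21f)n$ agents have $y_i(t)\in[M-1/2+10h,M]$ and receive no noise. Call them the core. All new opinions are at most $M+1/2+10h$, so an agent with $x_i(t+1)\geq M-1$ is a neighbor of the whole core. Its other neighbors are within distance $2$ of the mean of the core. Its local average therefore differs from this mean by at most $42f/(1-21f)\leq50f$. This applies in particular to the agent with the largest opinion, whose local average is $M(t+1)$. The first assertion follows, and the second follows from the bound on the noise.
\end{proof}

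\begin{lem}\label{gather}
Under i.i.d. noise with law $\mu$, for all initial states and $0\leq k\leq fn$, with probability at least $1-Ce^{-\gamma k}$ all but at most $k$ agents are in the leading group at time $t_0+2$.
\end{lem}

\begin{proof}
By Lemma \ref{sweep}, we may assume that all but at most $k$ local averages lie in $[\Lambda-1/2-h,\Lambda]$ at each of the times $t_0$ and $t_0+1$. Except with probability $Ce^{-\gamma n}$, at least $fn/2$ of the agents in this interval at time $t_0$ receive $\alpha_3$ in the next step. Their new opinions lie in $[\Lambda-1,\Lambda-1/4]$, so they are neighbors of the agent with the largest opinion. Hence $M(t_0+1)\leq\Lambda-f/8\leq\Lambda-11h$. Lemma \ref{cohesion} now applies with $t=t_0+1$, provided step $t_0+2$ is quiet.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{IID_thm}.}
Part (i) follows from Lemma \ref{sweep}. For (ii), choose an integer $k_0$ such that the bound $Ce^{-\gamma k_0}$ in Lemma \ref{gather} is at most $1/2$. By enlarging $C$ in the conclusion, we may assume that $n$ is so large that $k_0\leq fn$ and $e^{-32f^2n}\leq f^{k_0}/2$.

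Suppose that at most $k_0$ agents are outside the leading group at time $s$. With conditional probability at least $f^{k_0}/2$, the next step is quiet and all these outsiders receive $\alpha_6=1/4$. By Lemma \ref{cohesion}, nobody then leaves the leading group, and every remaining outsider has $x_i(s+1)<M(s)-1$. If there is a remaining outsider, the smallest opinion at time $s+1$ is thus below $M(s)-1$ and belongs to an outsider of time $s$. The smallest local average of an outsider has therefore increased by at least $1/4$. After $\lceil4\Lambda\rceil+1$ such steps no outsider remains.

Put $t_1=t_0+\lceil4\Lambda\rceil+3$. We have shown that, from any state, the leading group is all of $\mathcal{V}$ after $t_1$ steps with probability at least some $\pi>0$ independent of $n$. It remains so as long as the steps are quiet. Consider the last $s=\min(t,n)$ steps before time $t$. The probability that the leading group at time $t$ is not $\mathcal{V}$ is at most
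\[
(1-\pi)^{\lfloor s/t_1\rfloor}+ne^{-32f^2n}\leq Ce^{-\gamma s}.
\]
For $t\geq t_0$, Lemma \ref{sweep} with $k=n-1$ gives $M(t)\geq\Lambda-1/2-h$, except with probability $Ce^{-\gamma n}$. Since $100f\leq\rho$ and $h+100f\leq0.1$, part (ii) follows. The times $t<t_0$ are covered by enlarging $C$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{Steer_thm}.}
The protocol has four stages. Their lengths do not depend on $n$, and each event that we discard has probability at most $Ce^{-\gamma n}$.

\emph{Stage 1.} Use $\mu$ for $t_0+2$ steps. By Lemma \ref{gather}, all but at most $fn$ agents are then in the leading group.

\emph{Stage 2.} Use the reflection of $\mu$ for $t_0$ steps. By Lemma \ref{cohesion}, the leading group keeps all its members. By the reflected form of Lemma \ref{sweep}, all but at most $hn$ local averages end in $[0,1/2+h]$. One of these belongs to the leading group, so \emph{every} local average is at most $1/2+h+100f<1$. After one step without noise, all agents have the same local average
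\[
w\leq1/2+h+100fh\leq1/2+2h.
\]
A second step without noise makes all opinions equal to $w$. This proves the first assertion.

Put $r'=\min(r,h)$. In the remaining stages we assume that, at each step, the empirical frequency of each noise value is within $\beta$ of its probability. The small constant $\beta>0$ is chosen below.

\emph{Stage 3.} Let $b=1/2+10h$. Use the zero-mean law that takes the value $-b$ with probability $f$, the value $1/4$ with probability $4fb$, and $0$ otherwise. Its support has diameter less than $1$, so all agents keep a common local average. For $w\in[0,b+h]$ only the projection at $0$ acts, and one step replaces $w$ by
\[
w+f\max(b-w,0)+O(\beta).
\]
Without the error term this map is $1$-Lipschitz, preserves $[0,b]$ and multiplies $b-w$ by $1-f$ there. After $J_1=\lceil f^{-1}\log(2/r')\rceil$ steps we thus have $|w-b|\leq r'/2+O(J_1\beta)$.

\emph{Stage 4.} For $u\in[0,1]$, a \emph{stroke} consists of two steps. In the first, the noise is $\alpha_1$ with probability $up$, $\alpha_7$ with probability $uq$, and $0$ otherwise. The second has no noise. Start from a common local average $w\in[1/2+9h,\Lambda-1/2]$, so that the projection does not act. Let $\hat p,\hat q$ be the empirical frequencies of $\alpha_1,\alpha_7$. The three groups acquire the local averages
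\[
w+\frac{\hat p\alpha_1}{1-\hat q},\qquad w+\hat p\alpha_1+\hat q\alpha_7,\qquad w+\frac{\hat q\alpha_7}{1-\hat p}.
\]
The second step merges them at $w+v(u)+O(\beta)$, where
\[
v(u)=u^2m\Big(\frac{q}{1-up}-\frac{p}{1-uq}\Big).
\]
This function is continuous, with $v(0)=0$ and $v(1)=v$. The rescaled target $z$ lies in $[0.6,\Lambda-0.6]$. Take $J_2=\lceil\Lambda/v\rceil$, choose $u$ with $J_2v(u)=z-b$, and perform $J_2$ strokes.

Choose $\beta$ so that the accumulated error $O((J_1+J_2)\beta)$ is at most $r'/2$. Then $w\leq b+h$ throughout Stage 3, and after $j$ strokes $w$ is within $r'\leq h$ of $b+jv(u)\in[b,z]$. The restrictions on $w$ are therefore met at every step. A last step without noise leaves all opinions equal and within $r$ of $z$. The total time is $2t_0+J_1+2J_2+5\leq A(\Lambda+\log(1/r))$. Every law used has mean zero and the required strength and rate. \hfill$\Box$

\section{A Necessary Condition for Consensus in Bounded Time}\label{Nece_sec}

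Noise of strength at most $\epsilon/2$ cannot hide members of a cluster from each other, so it produces no ratchet. The next theorem is a quantitative form of the slow wandering of large clusters mentioned in the Introduction.

\begin{thm}\label{Nece_thm}
Let $\delta\leq\epsilon/2$, $\epsilon+4\delta<1$ and $n\geq2$. Suppose that $\lfloor n/2\rfloor$ agents start at $0$ and the others at $1$. Then every protocol of strength $\delta$ satisfies
\[
P\{d_{\mathcal{V}}(s)\leq\epsilon\text{ for some }s\leq t\}\leq\frac{24\,\delta^2\,t}{(1-\epsilon-4\delta)^2\,n}.
\]
\end{thm}

\begin{proof}
Let $w_1(t)$ and $1-w_2(t)$ be the mean opinions of the two initial groups. Put $g=(1-\epsilon-4\delta)/2$, and let $\tau$ be the first time at which $\max(w_1,w_2)\geq\delta+g$.

We claim that for $t\leq\tau$ the neighbor set of each agent is its own group. This is true at time $0$. If it is true at a time $t<\tau$, each opinion at time $t+1$ is within $\delta$ of the previous mean of its group. Each group then has diameter at most $2\delta\leq\epsilon$, and the distance between the groups exceeds $1-4\delta-2g=\epsilon$. This proves the claim. In particular, $d_{\mathcal{V}}(t)>\epsilon$ for $t\leq\tau$.

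For $|\xi|\leq\delta$ we have $\Pi(w+\xi)\leq\max(w,\delta)+\xi$. Hence, on $\{t<\tau\}$,
\[
w_1(t+1)-\delta\leq(w_1(t)-\delta)_++\bar\xi,
\]
where $\bar\xi$ is the mean noise of the first group. Each group has at least $n/3$ members, so $\bar\xi$ has conditional mean zero and conditional variance at most $3\delta^2/n$. The same argument applies to $w_2$. Therefore
\[
W(t)=(w_1(t)-\delta)_+^2+(w_2(t)-\delta)_+^2
\]
satisfies $EW(\min(t,\tau))\leq6\delta^2t/n$. Since $W(\tau)\geq g^2$, we get $P\{\tau\leq t\}\leq6\delta^2t/(g^2n)$, as required.
\end{proof}

\section{An Illustration}\label{Exa_sec}

The small parameters in (\ref{param}) are needed only for our treatment of arbitrary states. The ratchet itself appears at ordinary scales. Consider a point cluster far from the endpoints, in the limit $n\to\infty$. Let the noise take the values $-0.6\epsilon$, $0$ and $0.45\epsilon$ with probabilities $0.3$, $0.3$ and $0.4$. Its mean is zero.

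The outer groups are $1.05\epsilon$ apart and ignore each other. The local averages of the three groups are displaced by $-0.3\epsilon$, $0$ and $9\epsilon/35$. One step without noise reunites the cluster, with a net displacement of
\[
-0.3\cdot0.3\epsilon+0.4\cdot\frac{9\epsilon}{35}=\frac{9\epsilon}{700}.
\]
Thus $78$ repetitions move the cluster by a full confidence threshold. If the noise values are multiplied by $0.8$, the strength falls below $\epsilon/2$ and the displacement is zero.

\section{Conclusions}\label{Conclusions}

For HK dynamics on $[0,1]$ with $\epsilon<1/3$, zero-mean noise can enforce consensus in a time independent of the population size if and only if its strength may exceed $\epsilon/2$. Above this value, a blind protocol of arbitrarily small rate achieves the optimal order $1/\epsilon$ and can select the outcome away from the endpoints. Our construction relies on skewed noise, on the endpoints of the interval, on scalar opinions, and on every agent being eligible to receive noise. We do not know whether the threshold stays at $\epsilon/2$ for symmetric noise, on the whole line, or in higher dimensions.

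\appendix
\section{Proof of Lemma \ref{barlem}}

Translate the opinions by $-a$. The old level becomes $0$, the new level becomes $c$, and the interval becomes $[-a,\Lambda-a]\supseteq[0,1/2]$. Write $\xi_j=\xi_j(t+1)$, let $X_j=\Pi(y_j+\xi_j)$ be the new opinions, and let $y'_j$ be the new local averages. Put $D=D(0,y)$ and $B'_l=B_l(c,y')$. Divide the agents into
\[
\mathcal{L}=\{j:y_j<-2\lambda\},\qquad
\mathcal{C}=\{j:-2\lambda\leq y_j\leq h\},\qquad
\mathcal{O}=\{j:y_j>h\}.
\]
Let $N=|\mathcal{C}|$, $S=\sum_{j\in\mathcal{C}}y_j$ and $N_l=|\{j:h<y_j\leq r_l\}|$ for $l=1,2$. By (\ref{barrier}),
\begin{equation}\label{hyp}
|\mathcal{L}|\leq D,\qquad S\geq-\lambda(N+N_1)-D,\qquad S\geq-\lambda N_2-D.
\end{equation}

\medskip\noindent\emph{Step 1: agents ahead pull forward.}
Put $s_1=1/2-10h$ and $s_2=1-8h$, so that $r_l+\alpha_2\leq s_l$. For $j\in\mathcal{O}$ let
\[
U_{j,l}=(X_j-\kappa)\mathbf{1}\{X_j\leq s_l\}\in[-1,1].
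\]
Then $U_{j,2}\geq U_{j,1}$. If $y_j>r_1$, then $X_j>\kappa$ and both are nonnegative. We claim that, when $\xi_j$ has law $\nu$,
\begin{equation}\label{pull}
EU_{j,l}\geq2\kappa\qquad\text{if }h<y_j\leq r_l.
\end{equation}
The projection can only increase $U_{j,1}$. In the first three cases below it thus suffices to take $l=1$ and to ignore the projection.
\begin{itemize}
\item If $h<y_j\leq s_1-1/4$, the atoms $\alpha_1,\ldots,\alpha_6$ are all counted. The expectation is at least $(1-q)(h-\kappa)-m$.
\item If $s_1-1/4<y_j\leq s_1$, the atom $0$ contributes at least $1/5$, and the others at least $-16f$ in total.
\item If $s_1<y_j\leq s_1+1/4$, the atom $\alpha_3$ contributes at least $f/5$. Only $\alpha_1$ and $\alpha_2$ can contribute negatively, and together they give at least $-20h(p+f)$.
\item If $s_1+1/4<y_j\leq r_l$, no atom contributes negatively. The atom $\alpha_2$ is counted and contributes at least $f/5$.
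\end{itemize}
Each total exceeds $2\kappa=h/5$, which proves (\ref{pull}).

\medskip\noindent\emph{Step 2: the good event.}
For $1\leq k\leq7$ let $\mathcal{C}_k=\{j\in\mathcal{C}:\xi_j=\alpha_k\}$, and let $\mathcal{C}_0$ be the rest of $\mathcal{C}$. Consider the inequalities
\begin{equation}\label{good}
\begin{aligned}
\big||\mathcal{C}_k|-p_kN\big|&\leq\eta N+\zeta&&(1\leq k\leq7),\\
\Big|\sum_{j\in\mathcal{C}_k}y_j-p_kS\Big|&\leq\eta N+\zeta&&(k=1,7),\\
\sum_{j\in\mathcal{O}}U_{j,l}&\geq\kappa N_l-\zeta&&(l=1,2).
\end{aligned}
\end{equation}
By Hoeffding's inequality, a sum of $J\geq1$ independent variables in $[-1,1]$ exceeds its mean by more than $s\geq0$ with probability at most $e^{-s^2/(2J)}$, and likewise for the lower tail. For $s=\eta J/2+\zeta$ this bound is at most $e^{-\eta\zeta}$. Replacing $\nu$ by an admissible law changes the mean of such a sum by at most $\eta J/2$. In the last line of (\ref{good}) we drop the nonnegative terms with $y_j>r_l$ and use (\ref{pull}). There are $20$ one-sided inequalities, so (\ref{good}) holds with probability at least $1-20e^{-\eta\zeta}$.

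From now on we assume (\ref{good}), and the argument is deterministic. Put $R=\eta N+D+\zeta$. Then $|\mathcal{L}|+|\mathcal{C}_0|=O(R)$.

\medskip\noindent\emph{Step 3: lower bounds for the local averages.}
Let $i\notin\mathcal{L}$, so that $X_i\geq-1/2-10h$ and $X_i+1\geq s_1$. For $|b|\leq\kappa$ define
\[
\Sigma_i(b)=\sum_{j:\,-2\leq X_j\leq X_i+1}(X_j-b).
\]
The sum includes all neighbors of $i$, and its other opinions are smaller than those of the neighbors. Hence
\begin{equation}\label{compare}
\Sigma_i(b)\geq0\quad\Longrightarrow\quad y'_i\geq b.
\end{equation}
This remains true if some non-neighbors are removed from the sum.

If $X_i+1\geq s_l$, then (\ref{good}) shows that $\mathcal{O}$ contributes to $\Sigma_i(b)$ at least
\begin{equation}\label{Opart}
\kappa N_l-\zeta+(\kappa-b)\,|\{j\in\mathcal{O}:X_j\leq X_i+1\}|.
\end{equation}
Each agent in $\mathcal{L}\cup\mathcal{C}$ contributes at least $-3$. The opinions in $\mathcal{C}_1,\ldots,\mathcal{C}_6$ are at most $1/4+h$, so they always occur in the sum. Those in $\mathcal{C}_7$ lie in $[1/2-7h,1/2-5h]$, so their terms are positive. In particular, the projection does not lower any opinion in $\mathcal{C}_1,\ldots,\mathcal{C}_7$. Let $G\geq0$ be the total amount by which it raises them. From (\ref{good}) and (\ref{Opart}) we obtain
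\begin{align}
\Sigma_i(b)&\geq(1-q)(S-bN)-mN+G+\kappa N_1-O(R)&&\text{for all }i\notin\mathcal{L},\label{Sa}\\
\Sigma_i(b)&\geq S-bN+G+\kappa N_1-O(R)&&\text{if }X_i\geq-\tfrac12-5h,\label{Sb}\\
\Sigma_i(b)&\geq S-bN+G+\kappa N_2-O(R)&&\text{if }X_i\geq-8h.\label{Sc}
\end{align}
In (\ref{Sa}) we dropped $\mathcal{C}_7$, whereas in the other two cases all of $\mathcal{C}_7$ occurs in the sum. Inequality (\ref{Sb}) covers $\mathcal{C}_2,\ldots,\mathcal{C}_7$, and (\ref{Sc}) covers $\mathcal{C}_4,\ldots,\mathcal{C}_7$.

Suppose that $a>1/2+7h$ and $X_i\geq1/2-7h$. For $j\in\mathcal{C}_1$ we have $X_j\leq\max(-1/2-8h,-a)<X_i-1$, so $j$ is not a neighbor of $i$. The sum $\Sigma_i^*(b)$ with $\mathcal{C}_1$ removed satisfies
\begin{equation}\label{Sd}
\Sigma_i^*(b)\geq(1-p)(S-bN)+mN+\kappa N_2-O(R).
\end{equation}
If instead $a\leq1/2+7h$, the projection raises each opinion in $\mathcal{C}_1$ by at least $h$. If $a\leq1/4$, it raises each opinion in $\mathcal{C}_2$ by at least $1/4$. Thus
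\begin{equation}\label{wall}
G\geq hpN-O(R)\ \text{ if }a\leq\tfrac12+7h,\qquad G\geq fN/4-O(R)\ \text{ if }a\leq\tfrac14.
\end{equation}

\medskip\noindent\emph{Step 4: the case $\eta N\leq D+\zeta$.}
Among the agents of $\mathcal{O}$ with $y'_i<c$, if there are any, choose $i$ with the largest $X_i$. Then $\Sigma_i(c)<0$ by (\ref{compare}). By (\ref{Opart}), the number of these agents is at most $(\zeta+3N+3D)/(\kappa-c)$. Together with (\ref{Dcount}), this gives
\[
D(c,y')\leq D+N+\frac{\zeta+3N+3D}{\kappa-c}\leq K(D+\zeta)
\]
for a constant $K\geq1$ depending only on $h$.

\medskip\noindent\emph{Step 5: the case $\eta N>D+\zeta$.}
Now $R\leq2\eta N$, and we show that $D(c,y')\leq D$. By (\ref{hyp}) and (\ref{Sa}), every $i\notin\mathcal{L}$ satisfies
\[
\Sigma_i(c-2\lambda)\geq\big((1-q)(\lambda-c)-m-O(\eta)\big)N+(\kappa-\lambda)N_1>0.
\]
Hence $y'_i\geq c-2\lambda$ for all $i\notin\mathcal{L}$, and $B'_0\leq D$. In the same way,
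\[
\Sigma_i(c)\geq G+(\kappa-\lambda)N_1-O(m)N.
\]
The right side is positive if $N_1\geq fN$. By (\ref{wall}) it is also positive if $a\leq1/4$. In these cases $y'_i\geq c$ for all $i\notin\mathcal{L}$, and (\ref{Dcount}) finishes the proof.

We may therefore assume $N_1<fN$ and $a>1/4$. The projection then does not act on $\mathcal{C}_4$. Since $y'_j\leq X_j+1$, we have
\begin{equation}\label{land}
y'_j\leq r_1\quad(j\in\mathcal{C}_4),\qquad y'_j\leq r_2\quad(j\in\mathcal{C}_1\cup\cdots\cup\mathcal{C}_7).
\end{equation}
Thus the agents of $\mathcal{C}_4$ are counted in $B'_1$, and those of $\mathcal{C}_1,\ldots,\mathcal{C}_7$ in $B'_2$, however heavy the clusters ahead may be. Put $\theta=N_2/N$.

\emph{Suppose first that $\theta\geq h^3$.} For $i\notin\mathcal{L}$ with $X_i\geq-8h$, (\ref{hyp}) and (\ref{Sc}) give
\[
\Sigma_i(c+\lambda)\geq\big((\kappa-\lambda)\theta-c-\lambda-O(\eta)\big)N>0,
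\]
so $y'_i\geq c+\lambda$. By (\ref{land}), each agent of $\mathcal{C}_4$ contributes $\lambda$ to both $B'_1$ and $B'_2$.

An agent $i\notin\mathcal{L}$ with a negative contribution must have $X_i<-8h$. It then belongs to $\mathcal{C}_0\cup\cdots\cup\mathcal{C}_3$, or it satisfies $h<y_i<1/2+h$ and is counted by $N_1$. Including $\mathcal{L}$, there are at most $(3f+p+O(\eta))N\leq4fN$ negative terms, and each is at least $-2\lambda$. Therefore
\[
B'_l\geq\lambda\big(10f-O(\eta)\big)N-8\lambda fN>0,\qquad l=1,2.
\]

\emph{Suppose next that $\theta<h^3$.} By (\ref{hyp}), $S\geq-(\lambda\theta+\eta)N$. Put $g=hp$ if $a\leq1/2+7h$, and $g=0$ otherwise. Since $\kappa-\lambda\geq h^2$, (\ref{compare}) and (\ref{Sa})--(\ref{wall}) give, for $i\notin\mathcal{L}$,
\begin{align}
y'_i&\geq-\frac{m}{1-q}-\lambda\theta-O(\eta)&&\text{always},\label{Ya}\\
y'_i&\geq g-\lambda\theta-O(\eta)&&\text{if }X_i\geq-\tfrac12-5h,\label{Yb}\\
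y'_i&\geq g+h^2\theta-O(\eta)&&\text{if }X_i\geq-8h,\label{Yc}\\
y'_i&\geq\frac{m}{1-p}-O(\eta)&&\text{if }X_i\geq\tfrac12-7h\text{ and }g=0.\label{Yd}
\end{align}
All four right sides lie in $[c-\lambda,\lambda]$. In particular, only $\mathcal{L}$ can contribute negatively to $B'_1$, and so $B'_1\geq-D$.

It remains to bound $B'_2$. An agent with $y_i>r_2$ has $X_i\geq1/2$. By (\ref{Yc}) or (\ref{Yd}), according as $g=hp$ or $g=0$, it has $y'_i\geq c$ and makes no negative contribution. The $N_2$ agents with $h<y_i\leq r_2$ contribute at least $-2\lambda\theta N$ in total, and $\mathcal{L}\cup\mathcal{C}_0$ contributes at least $-O(\eta)N$.

By (\ref{land}), all remaining agents are counted in $B'_2$. Use (\ref{Ya}) for $\mathcal{C}_1$, (\ref{Yc}) for $\mathcal{C}_4$, (\ref{Yd}) for $\mathcal{C}_7$ when $g=0$, and (\ref{Yb}) for all the others. With (\ref{good}), this yields
\[
\frac{B'_2}{N}\geq V-c+\big(10fh^2-O(\lambda)\big)\theta-O(\eta),
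\]
where
\[
V=\frac{qm}{1-p}-\frac{pm}{1-q}\ \text{ if }g=0,\qquad
V=(1-p)hp-\frac{pm}{1-q}\ \text{ if }g=hp.
\]
In the first case $V\geq50c$ by (\ref{velocity}). In the second, $V\geq hm\geq50c$. The coefficient of $\theta$ is positive and $\eta=hc$, so $B'_2>0$. Hence $D(c,y')\leq D$, and the lemma is proved. \hfill$\Box$

\end{document}
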